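# Barrier Smoothing of Lower Level Solution Mappings Is a Signed Mollification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonsmooth solution mapping of a constrained lower level problem is usually smoothed either by a logarithmic barrier or by averaging over random perturbations. This paper determines how the two operations are related when the constraints interact. For a strictly convex quadratic program with linearly independent constraints, the Jacobian of the barrier solution is exactly the convolution of the nonsmooth Jacobian with one integrable kernel, whose Fourier transform is a product of Bessel functions. This kernel is a probability density if and only if the constraint normals are orthogonal in the inverse Hessian metric. Otherwise no noise distribution reproduces the barrier. Both conclusions extend asymptotically to nonlinear problems. In contrast, a dilogarithmic barrier has a nonnegative kernel under a diagonal dominance condition independent of the number of constraints, and, after scaling, whenever there are two constraints. One smooth convex solve then gives the exact expected solution of a randomly perturbed quadratic program.

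## 1 Introduction

Gradient methods for bilevel programs need derivatives of the lower level solution, and these jump when the active set changes. The same difficulty arises in model predictive control, contact simulation and optimization layers. We consider

$$\min_x\ \phi(x):=F(x,y(x)),\tag{SP}$$

where $y(x)$ is a locally unique solution of

$$\min_y\ f(x,y)\quad\text{s.t.}\quad g(x,y)\le0.\tag{P$_x$}$$

Here $F:\mathbb R^d\times\mathbb R^l\to\mathbb R$ is $C^1$, while $f:\mathbb R^d\times\mathbb R^l\to\mathbb R$ and $g:\mathbb R^d\times\mathbb R^l\to\mathbb R^m$ are $C^2$. Upper level constraints play no role in what follows.

### 1.1 Existing Smoothing Methods

*Barrier smoothing* replaces $y(x)$ by the solution $y_r(x)$ of the perturbed Karush–Kuhn–Tucker (KKT) system

$$\nabla_yf(x,y)+\nabla_yg(x,y)^Tu=0,\qquad u\ge0,\quad g(x,y)\le0,\quad u_ig_i(x,y)=-r.\tag{1.1}$$

It was applied to equilibrium constraints by Facchinei, Jiang and Qi [7], and recent uses include [1, 10]. The smoothing barrier augmented Lagrangian of Xu, Dai, Liu and Wang [15] leads to (1.1) for every value of its penalty parameter. Those authors proved a gradient consistency property without strict complementarity: the limits of $\nabla y_r$ lie in a set of generalized KKT sensitivities. For quadratic programs, Pfrommer et al. [12, Lemma 4.6] wrote $\nabla y_r(x)$ as a convex combination of active set Jacobians, with weights depending on $x$. Schechtman [13] studied gradient limits of general definable smoothings.

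*Randomized smoothing*, or mollification, convolves the nonsmooth mapping with a probability measure [3, 5, 6]. Its gradient consistency is automatic, but its evaluation generally requires sampling.

Chen and Mangasarian [4] observed that the scalar function behind (1.1) is a mollification of $\max\{t,0\}$. Pang et al. [11] proved the equivalence of the two schemes for simple contact systems and reported empirical agreement for complex ones. For linear optimization over a simplex, entropy regularization corresponds to Gumbel noise, whereas the logarithmic barrier corresponds to no noise once there are four vertices [9].

### 1.2 Motivation and Contributions

The theorem of [15] gives barrier smoothing a property that is usually obtained from mollifiers. We therefore ask: **is barrier smoothing a mollification?**

The scalar formula of [4] does not decide this. It mollifies each complementarity equation, and solving the coupled equations afterwards is a nonlinear operation. The formula of [12] does not decide it either. A mollifier must generate all $2^m$ weights, at every $x$, by translating one fixed measure.

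The answer depends on a positive definite matrix $Q$, the Gram matrix of the constraint normals in the inverse Hessian metric. Our results are the following.

(i) **An exact kernel.** For quadratic lower levels, barrier smoothing acts on Jacobians as convolution with an integrable, possibly signed, kernel. We compute its Fourier transform, and prove that it is unique when $Q$ is irreducible (Theorems 3.1–3.3).

(ii) **A criterion for randomized smoothing.** Logarithmic barrier smoothing is a randomized smoothing if and only if $Q$ is diagonal (Theorem 4.1). Under a rank condition, the kernel formula and this criterion hold asymptotically for nonlinear lower levels (Theorem 5.1).

(iii) **A barrier that is an exact expectation for coupled constraints.** For the dilogarithmic barrier, the kernel is positive if $Q_{ii}=1$ and $\sum_{j\ne i}|Q_{ij}|\le1/20$ for all $i$, in any dimension (Theorem 4.2). No constant larger than $1$ can replace $1/20$. This gives an analogue of the Gumbel identity for quadratic programs.

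Section 2 introduces a quadratic model and reduces $(\mathrm P_x)$ to it. Section 3 constructs the kernel, and Section 4 determines its sign. Section 5 treats nonlinear problems and gives examples. Section 6 contains conclusions.

We write $[n]=\{1,\dots,n\}$, $e_i$ for the unit vectors and $\mathbb B_\delta(x)$ for a closed ball. For $S\subseteq[n]$, $Q_S$ is the principal submatrix, $\det Q_\emptyset=1$, and $Q_S^{-1}$ is padded with zeros to size $n\times n$. The derivative in direction $a$ is $\partial_a$, and $\partial_S=\prod_{i\in S}\partial_{e_i}$. Scalar functions act on vectors componentwise. The Fourier transform is $\hat k(\omega)=\int e^{-\mathrm i\omega^T\xi}k(\xi)\,d\xi$.

## 2 Preliminaries

In this section we describe the smoothings of a linear complementarity problem and relate that problem to the lower level.

### 2.1 The quadratic model

Let $Q\in\mathbb R^{n\times n}$ be symmetric positive definite. For $q\in\mathbb R^n$, let $s=\sigma_0(q)$ solve

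$$z=q+Qs,\qquad z\ge0,\quad s\ge0,\quad z^Ts=0.$$

This is the KKT system of $(\mathrm P_x)$ when

$$f=\tfrac12y^THy+c(x)^Ty,\qquad g=Ay-b(x),\qquad H\succ0,\quad\operatorname{rank}A=m=n.\tag{2.1}$$

In that case $Q=AH^{-1}A^T$, $q=q(x)=b(x)+AH^{-1}c(x)$ and $y=-H^{-1}(c(x)+A^Ts)$.

**Definition 2.1.** A *profile* is a function $p\in C^\infty(\mathbb R)$ such that $p(t)-p(-t)=t$, $p(-\infty)=0$, $0<p'<1$ and

$$|p^{(j)}|\le c_j\,p'(1-p')\quad\text{for all }j\ge2\tag{2.2}$$

with some constants $c_j$.

Put $p_r(t)=\sqrt r\,p(t/\sqrt r)$ and $p_0(t)=\max\{t,0\}$. The smoothed multiplier is defined by

$$\sigma_r(q):=p_r(-t),\qquad\text{where}\quad q=p_r(t)-Qp_r(-t).\tag{2.3}$$

We use two profiles, both of which appear in [4].

- The *logarithmic profile* $p(t)=\frac12(t+\sqrt{t^2+4})$ gives $z_is_i=r$, which is (1.1).
- The *softplus profile* $p(t)=\log(1+e^t)$ gives $e^{-z_i/\sqrt r}+e^{-s_i/\sqrt r}=1$. For (2.1), this is the optimality condition of the *dilogarithmic barrier* problem

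$$\min_{y:\ g(x,y)<0}\ f(x,y)+r\sum_i\mathrm{Li}_2\big(e^{g_i(x,y)/\sqrt r}\big),\qquad\mathrm{Li}_2(a)=\sum_{j\ge1}a^j/j^2.\tag{2.4}$$

Let $C_S$ be the cone generated by the vectors $e_i$, $i\notin S$, and $-Qe_i$, $i\in S$. For $w\in[0,1]^n$ and $W=\operatorname{diag}(w)$, define

$$N(w)=W+Q(I-W),\qquad\beta_S(w)=\prod_{i\in S}(1-w_i)\prod_{i\notin S}w_i.$$

Expansion by columns gives

$$\Delta(w):=\det N(w)=\sum_S\beta_S(w)\det Q_S\ge\min_S\det Q_S>0.$$

For $r=1$ and $w=p'(t)$, we regard

$$\pi_S:=\det Q_S\,\beta_S(w)/\Delta(w)$$

as a function of $q$. These weights are positive and sum to one. Part (2) of the next lemma is the convex combination formula of [12]; see [2] for its least squares antecedent.

**Lemma 2.1.** *For every profile the following hold.*

(1) *The map $t\mapsto q$ in (2.3) is a bijection of $\mathbb R^n$, bi-Lipschitz uniformly in $r\ge0$, and a diffeomorphism for $r>0$. Moreover, $\sup_q\|\sigma_r(q)-\sigma_0(q)\|=O(\sqrt r)$.*

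(2) *$\nabla\sigma_0=-\sum_S1_{C_S}Q_S^{-1}$ almost everywhere, and $\nabla\sigma_1=-\sum_S\pi_SQ_S^{-1}$.*

(3) *$\pi_S(q)\to0$ as $\operatorname{dist}(q,C_S)\to\infty$.*

**Proof.** (1) We have $q(t)-q(t')=N(\tilde w)(t-t')$, where $\tilde w\in[0,1]^n$ consists of difference quotients of $p_r$. Both $N$ and $N^{-1}$ are bounded on the cube, so the map is uniformly bi-Lipschitz. Its range is closed, and it is open by invariance of domain. For $r>0$ its Jacobian $N(p_r'(t))$ is nonsingular. The last estimate follows from $0\le p_r-p_0\le p(0)\sqrt r$.

(2) For $r=0$ the orthants are mapped linearly onto the cones $C_S$, which gives the first formula. For $r=1$,

$$\nabla\sigma_1=-(I-W)\operatorname{adj}N(w)/\Delta(w).$$

The numerator is affine in each $w_i$, because row $i$ of the adjugate does not involve $w_i$. It therefore equals the $\beta_S$-weighted sum of its values $-\det Q_S\,Q_S^{-1}$ at the vertices of the cube.

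(3) The function $p'$ is Lipschitz and integrable at $-\infty$, so $p'(-\infty)=0$. Also $1-p'(t)=p'(-t)$. Hence $\pi_S\ge\varepsilon$ implies $t_i\le T$ for $i\in S$ and $t_i\ge-T$ for $i\notin S$, with $T$ depending on $\varepsilon$. Then $q=\sum_i\big(p(t_i)e_i-p(-t_i)Qe_i\big)$ lies within a bounded distance of $C_S$. ∎

### 2.2 Reduction of the lower level problem

Let $(\bar y,\bar u)$ be a KKT pair of $(\mathrm P_{\bar x})$. Put $\mathcal I=\{i:\bar u_i>0\}$ and $\mathcal J=\{i:\bar u_i=g_i(\bar x,\bar y)=0\}$, and suppose $n:=|\mathcal J|\ge1$. Let the columns of $Z$ form a basis of $\ker\nabla_yg_{\mathcal I}(\bar x,\bar y)$, and let $\bar H=\nabla^2_{yy}(f+\bar u^Tg)(\bar x,\bar y)$. As in [15], we require linear independence and the strong second-order sufficient condition.

**Assumption 2.1.** The gradients $\nabla_yg_i(\bar x,\bar y)$, $i\in\mathcal I\cup\mathcal J$, are linearly independent, and $Z^T\bar HZ\succ0$.

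Treat $s=u_{\mathcal J}$ as a parameter and delete from (1.1) the conditions indexed by $\mathcal J$. By the implicit function theorem, the remaining equations have a $C^1$ local solution, with primal part $Y(x,s,r)$. Let $Y_x,Y_s$ be its Jacobians at $(\bar x,0,0)$, and let $\bar A=\nabla_yg_{\mathcal J}(\bar x,\bar y)$. Linearization gives $Y_s=-Z(Z^T\bar HZ)^{-1}Z^T\bar A^T$. Define

$$Q:=\bar AZ(Z^T\bar HZ)^{-1}Z^T\bar A^T,\qquad B:=-\nabla_xg_{\mathcal J}(\bar x,\bar y)-\bar AY_x.\tag{2.5}$$

Since $\bar AZ$ has full row rank, $Q\succ0$ and $Y_s$ is injective.

**Lemma 2.2.** *Let Assumption 2.1 hold, use the logarithmic profile, and write $y_0=y$. For $x$ near $\bar x$ and small $r\ge0$,*

$$y_r(x)=Y(x,\sigma_r(q_r(x)),r),$$

*where the maps $q_r$ are uniformly Lipschitz, $C^1$ for $r>0$, and $q_0(\bar x)=0$. As $(x,x',r)\to(\bar x,\bar x,0)$,*

$$q_r(x')-q_r(x)=B(x'-x)+o(\|x'-x\|),\qquad q_r(x)-q_0(x)=o(\sqrt r),\tag{2.6}$$

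$$y_r(x')-y_r(x)=Y_x(x'-x)+Y_s\big[\sigma_r(q_r(x'))-\sigma_r(q_r(x))\big]+o(\|x'-x\|).\tag{2.7}$$

**Proof.** Put $h(x,s,r)=-g_{\mathcal J}(x,Y(x,s,r))-Qs$. At $(\bar x,0,0)$ we have $h=0$, $\nabla_sh=0$ and $\nabla_xh=B$. The deleted conditions say that $s=\sigma_r(q)$ with $q=h(x,\sigma_r(q),r)$. By Lemma 2.1(1), this fixed point equation is a uniform contraction near $q=0$. It defines $q_r(x)$ with the stated regularity.

Subtracting the equations at $x$ and $x'$ gives the first estimate in (2.6). Subtracting those at $r$ and $0$ gives

$$\|q_r-q_0\|\le o(1)\big(\|q_r-q_0\|+\sqrt r\big)+O(r),$$

and hence the second. Estimate (2.7) holds because $Y$ is $C^1$. ∎

## 3 The smoothing kernel

We first show that one function generates all the weights $\pi_S$. We then show that this function is the only candidate for a noise distribution.

### 3.1 Existence and Fourier transform

**Theorem 3.1.** *For any profile, let $k:=\partial_{[n]}\pi_\emptyset$ and $k_r(\xi):=r^{-n/2}k(\xi/\sqrt r)$. Then, for some constant $C$,*

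$$|k(q)|\le C\prod_i\min\{w_i,1-w_i\}.\tag{3.1}$$

*The function $k$ is integrable, $\int k=1$, and*

$$\pi_S=k*1_{C_S}\quad(S\subseteq[n]),\qquad\nabla\sigma_r=k_r*\nabla\sigma_0\quad(r>0).$$

*In particular, for problem (2.1), let $y_r(x)$ be the smoothed solution and $y(x;\xi)$ the exact solution under the constraints $g(x,y)+\xi\le0$. Then for every $x$ and $r>0$,*

$$\nabla y_r(x)=\int\nabla_xy(x;\xi)\,k_r(\xi)\,d\xi.\tag{3.2}$$

**Proof.** (i) Put $\rho_S=\beta_S/\Delta$. Fix $i\notin S$ and $\psi\in C_c^\infty(\mathbb R^n)$. We have $dq=\Delta\,dt$ and $\partial q/\partial t_i=w_ie_i+(1-w_i)Qe_i$. Therefore

$$\int\big(\rho_S\,\partial_{e_i}\psi+\rho_{S\cup\{i\}}\,\partial_{Qe_i}\psi\big)\,dq=\int\frac{\beta_S}{w_i}\,\frac{\partial}{\partial t_i}\psi(q(t))\,dt=0,$$

because $\beta_S/w_i$ does not depend on $t_i$. Thus $\partial_{e_i}\rho_S=\partial_{-Qe_i}\rho_{S\cup\{i\}}$. Adding one index at a time, we obtain

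$$k=D_S\rho_S\quad\text{for every }S,\qquad D_S:=\prod_{i\notin S}\partial_{e_i}\prod_{i\in S}\partial_{-Qe_i}.\tag{3.3}$$

(ii) As functions of $t$, the entries of $N^{-1}$ and $1/\Delta$ are bounded together with all their derivatives, and $\nabla_q=N^{-T}\nabla_t$. By (2.2), each $t$-derivative of $\beta_S$ is bounded by a constant times $\beta_S$. Hence (3.3) gives $|k|\le C\beta_S$ for every $S$. Minimizing over $S$ proves (3.1). Since $\Delta$ is bounded and $\int_{\mathbb R}\min\{p',1-p'\}\le2p(0)$, the function $k$ is integrable.

(iii) Let $E_S$ be the matrix of generators of $C_S$, so that $|\det E_S|=\det Q_S$. By (3.3),

$$\frac{\partial^n}{\partial a_1\cdots\partial a_n}\pi_S(E_Sa)=\det Q_S\;k(E_Sa).$$

Integrate over $\prod_i[-T,a_i]$ and let $T\to\infty$. Every vertex other than $a$ has a coordinate $-T$, so its contribution tends to zero by Lemma 2.1(3). With $q=E_Sa$ we get

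$$\pi_S(q)=\int_{q-C_S}k=(k*1_{C_S})(q).$$

Summing over $S$ gives $\int k=1$. Lemma 2.1(2) and the scaling $\sigma_r(q)=\sqrt r\,\sigma_1(q/\sqrt r)$ give the formula for $\nabla\sigma_r$. Finally, the multiplier of $y(x;\xi)$ is $\sigma_0(q(x)-\xi)$, which yields (3.2). ∎

The change of variables in step (i) also separates the Fourier integral. The Jacobian cancels as it does in Good's multivariate Lagrange inversion [8].

**Theorem 3.2.** *Let $\eta=Q\omega$. For the two profiles of Section 2.1,*

$$\hat k(\omega)=\prod_{j=1}^n\Lambda(\mathrm i\omega_j,-\mathrm i\eta_j),$$

*where*

$$\Lambda(a,b)=\begin{cases}2\sqrt a\sqrt b\;K_1(2\sqrt a\sqrt b)&\text{(logarithmic)},\\[1mm]\Gamma(1+a)\Gamma(1+b)/\Gamma(1+a+b)&\text{(softplus)}.\end{cases}$$

*Here $K_1$ is the modified Bessel function, the roots are principal, and $\Lambda=1$ when $ab=0$.*

**Proof.** Take $r=1$ and view $s=p(-t)$ as a function of $z=p(t)>0$. In the two cases, $s=1/z$ and $e^{-s}=1-e^{-z}$. The standard Bessel and beta integrals give

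$$a\int_0^\infty e^{-az-bs(z)}\,dz=\Lambda(a,b),\qquad\operatorname{Re}a>0,\ \operatorname{Re}b\ge0.$$

Both functions $\Lambda$ are continuous on $\{\operatorname{Re}a\ge0,\ \operatorname{Re}b\ge0\}$.

Now $\pi_\emptyset\,dq=\prod_jdz_j$ and $\omega^Tq=\omega^Tz-\eta^Ts$. Hence, for $\varepsilon>0$, the Fourier transform of $\partial_{[n]}\big(\pi_\emptyset e^{-\varepsilon\sum_jz_j}\big)$ is

$$\prod_j\frac{\mathrm i\omega_j}{\varepsilon+\mathrm i\omega_j}\,\Lambda(\varepsilon+\mathrm i\omega_j,-\mathrm i\eta_j).$$

As $\varepsilon\downarrow0$, this converges to $\hat k$ as a tempered distribution. It also converges to the asserted product locally uniformly where all $\omega_j\ne0$. Both limits are continuous, so they agree everywhere. ∎

**Remark 3.1.** Since $\zeta K_1(\zeta)=1+\frac12\zeta^2\log\zeta+O(\zeta^2)$, the logarithmic kernel satisfies, for fixed $\omega$,

$$\hat k_r(\omega)=1-r\log(1/r)\,\omega^TQ\omega+O(r).$$

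To this order it agrees with Gaussian noise of covariance $2r\log(1/r)Q$. This is consistent with the empirical agreement reported in [11].

### 3.2 Uniqueness

Call $Q$ *irreducible* if the graph with edges $\{i,j\}$, $i\neq j$, $Q_{ij}\ne0$, is connected.

**Theorem 3.3.** *Let $\nu_\ell$ be signed measures of uniformly bounded total variation such that $\nu_\ell*\nabla\sigma_0\to\nabla\sigma_1$ in distributions.*

(a) *If $Q$ is irreducible, then $\nu_\ell\to k(\xi)\,d\xi$ vaguely. In particular, $k$ is the only finite signed kernel.*

(b) *For arbitrary $Q\succ0$, if all $\nu_\ell$ are nonnegative, then $k\ge0$.*

**Proof.** (a) The operator $D=D_SD_{[n]\setminus S}$ does not depend on $S$, and $D_S1_{C_S}=\det Q_S\,\delta_0$. By Lemma 2.1(2) and Cramer's rule, $-D(\nabla\sigma_0)_{11}=\mathcal P(\partial)\delta_0$, where

$$\mathcal P(\omega)=\sum_{S\ni1}\det Q_{S\setminus\{1\}}\prod_{i\in S}\omega_i\prod_{i\notin S}(-\eta_i),\qquad\eta=Q\omega.$$

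We claim that $\mathcal P\not\equiv0$. The matrix $\operatorname{diag}(\omega)Q\operatorname{diag}(\omega)-\operatorname{diag}(\omega_i\eta_i)$ is the graph Laplacian with edge weights $-Q_{ij}\omega_i\omega_j$. Expanding its $(1,1)$ cofactor and applying the matrix-tree theorem gives

$$\frac{\omega_2\cdots\omega_n}{\omega_1}\,\mathcal P(\omega)=\sum_{\mathcal T}\ \prod_{\{i,j\}\in\mathcal T}(-Q_{ij}\omega_i\omega_j),$$

where $\mathcal T$ ranges over the spanning trees of the graph. Set $\omega_i=\theta^{2^i}$. The edge exponents $2^i+2^j$ are distinct, so exactly one spanning tree maximizes their sum. Its term cannot cancel, which proves the claim.

Applying $D$ to the assumed convergence shows that $\mathcal P(\partial)\nu_\ell\to\mathcal P(\partial)k$. Every vague cluster point $\nu$ is a finite measure and thus satisfies $\mathcal P(\mathrm i\omega)(\hat\nu-\hat k)=0$. The transforms are continuous and $\mathcal P\ne0$ on a dense set, so $\nu=k$.

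(b) The maps $\sigma_0$ and $\sigma_1$ split over the irreducible blocks of $Q$, and $k$ is the product of the kernels of these blocks. Apply (a) to the corresponding marginals of $\nu_\ell$. ∎

We call a smoothing *randomized* if $\nabla\sigma_1=\nu*\nabla\sigma_0$ for some probability measure $\nu$. By Theorems 3.1 and 3.3, this holds if and only if $k\ge0$.

## 4 The sign of the kernel

In this section we show that the two barriers behave differently as soon as two constraints are coupled.

### 4.1 The logarithmic barrier

**Theorem 4.1.** *For the logarithmic profile, $k\ge0$ if and only if $Q$ is diagonal. Thus logarithmic barrier smoothing is randomized exactly in that case.*

**Proof.** Take $r=1$. Then $z_is_i=1$ and $(1-w_i)/w_i=s_i^2$, so

$$\pi_\emptyset=1/\det\big(I+Q\operatorname{diag}(s_i^2)\big).$$

For the one-dimensional model with matrix $Q_{ii}$, this function is

$$\Psi_i(q_i)=\tfrac12\Big(1+q_i\big/\sqrt{q_i^2+4Q_{ii}}\Big).$$

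If $Q$ is diagonal, then $k=\prod_i\Psi_i'>0$.

Conversely, let $k\ge0$. By Theorem 3.1, $\pi_\emptyset$ is the distribution function of $k$. We first identify its marginals. Fix $q_T$ and let $q_i\to+\infty$ for $i\notin T$. The inequality

$$s^TQs=n-s^Tq\le n+\|s\|\|q_T\|$$

shows that $s$ stays bounded. Hence $z_i\to\infty$ and $s_i\to0$ for $i\notin T$. It follows that $\pi_\emptyset$ tends to the corresponding function for $Q_T$.

It therefore suffices to treat $n=2$. A bivariate distribution function with marginals $\Psi_1,\Psi_2$ satisfies

$$0\le\Psi_2(q_2)-\pi_\emptyset(q_1,q_2)\le1-\Psi_1(q_1)=O(q_1^{-2})\qquad(q_1\to+\infty).$$

On the other hand, $s_1=q_1^{-1}+O(q_1^{-2})$, and $s_2$ solves the one-dimensional model at $q_2+Q_{12}s_1$. Thus

$$\pi_\emptyset(q_1,q_2)=\Psi_2(q_2+Q_{12}s_1)+O(s_1^2)=\Psi_2(q_2)+\frac{Q_{12}\Psi_2'(q_2)}{q_1}+O(q_1^{-2}).$$

Since $\Psi_2'>0$, this forces $Q_{12}=0$. ∎

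### 4.2 The dilogarithmic barrier

The obstruction above is a mismatch of tails. A distant constraint has a multiplier of order $q_1^{-1}$, but its probability of being active would be of order $q_1^{-2}$. For the softplus profile these two quantities have the same order, and positivity becomes possible.

**Theorem 4.2.** *Suppose that $Q_{ii}=1$ and $\sum_{j\ne i}|Q_{ij}|\le1/20$ for all $i$. Then the kernel of the softplus profile is positive everywhere.*

The proof differentiates $\pi_\emptyset$ one variable at a time. It uses the ratio induction familiar from the Lovász local lemma and polymer models [14].

**Proof.** (i) *The logarithmic derivative.* Put $P=I-Q$, $v_j=1-w_j=(1+e^{t_j})^{-1}$ and $V=\operatorname{diag}(v)$. Then

$$q=t+Ps,\qquad N=I-PV,\qquad\pi_\emptyset=\prod_j(1-v_j)\big/\det N.$$

The matrix $G=N^{-1}P$ is symmetric and satisfies $G=P+PVG$ and $N^{-1}=I+GV$. Since $dv_j/dt_j=-v_j(1-v_j)$,

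$$\frac{\partial\log\pi_\emptyset}{\partial t_j}=v_j\gamma_j,\qquad\gamma_j:=1-(1-v_j)G_{jj}.$$

Consequently,

$$h_i:=\frac{\partial\log\pi_\emptyset}{\partial q_i}=v_i\Big(\gamma_i+\sum_jG_{ji}v_j\gamma_j\Big).\tag{4.1}$$

(ii) *A seminorm.* Fix a point $q^0$, with associated $t^0$ and $s^0$, and an index $i$. Let $a_j=v_j(q^0)\in(0,1)$. For $\lambda\in[0,2]$ and smooth $\varphi$, define

$$\|\varphi\|_\lambda=\sum_{U\subseteq[n]\setminus\{i\}}|\partial_U\varphi(q^0)|\prod_{j\in U}\frac\lambda{a_j}.$$

This seminorm is submultiplicative by the Leibniz rule, so power series in a function vanishing at $q^0$ can be estimated term by term. For $\epsilon_j=q_j-q_j^0$ we have $\|\epsilon_j\|_\lambda\le\lambda/a_j$ and $\|\epsilon_i\|_\lambda=0$. Every smooth multiple of $\epsilon_j^2$ has seminorm zero.

Write $t_j=t_j^0+\epsilon_j+\tau_j$, where $\tau=-P(s-s^0)$. Put $\tilde v_j=(1+e^{t_j^0+\tau_j})^{-1}$, so that

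$$\tilde v_j=\frac{a_j}{1+(1-a_j)(e^{\tau_j}-1)},\qquad1-\tilde v_j=\frac{1-a_j}{1+a_j(e^{-\tau_j}-1)}.$$

Taylor's formula gives, up to smooth multiples of $\epsilon_j^2$,

$$s_j-s_j^0=\log\big(1+a_j(e^{-\tau_j}-1)\big)-\epsilon_j\tilde v_j,\qquad v_j=\tilde v_j-\epsilon_j\tilde v_j(1-\tilde v_j).\tag{4.2}$$

Suppose that $\max_j\|\tau_j\|_\lambda\le\log(7/6)$. Then $\|e^{\pm\tau_j}-1\|_\lambda\le1/6$, and hence

$$\|\tilde v_j/a_j-1\|_\lambda\le\tfrac15,\qquad\|1-\tilde v_j\|_\lambda\le\tfrac65(1-a_j).\tag{4.3}$$

By (4.2), $\|s_j-s_j^0\|_\lambda\le\log\frac65+\frac{12}5<2.6$. This gives the strictly better bound

$$\max_j\|\tau_j\|_\lambda\le0.13<\log(7/6).$$

The left side is continuous in $\lambda$ and vanishes at $\lambda=0$. Therefore (4.3) holds at $\lambda=2$. We denote that seminorm by $\|\cdot\|_*$.

(iii) *Estimate of $h_i$.* From (4.2) and (4.3),

$$\|v_j\|_*\le\tfrac65a_j+\tfrac{72}{25}(1-a_j)\le3,\qquad\|v_i/a_i-1\|_*\le\tfrac15.$$

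The identity $G=P+PVG$ shows that $M:=\max_j\sum_\ell\|G_{j\ell}\|_*$ satisfies $M\le\frac1{20}+\frac3{20}M$. Hence $M\le\frac1{17}$. Since $P_{jj}=0$, the same identity gives $\|G_{jj}\|_*\le\frac3{340}$, and so $\|\gamma_j-1\|_*\le\frac3{85}$. Using (4.1) and the symmetry of $G$, we obtain

$$\|h_i/a_i-1\|_*\le\frac65\cdot\frac{88}{85}\cdot\frac{20}{17}-1<\frac12.\tag{4.4}$$

(iv) *Induction.* Let $d_T=\partial_T\pi_\emptyset(q^0)$, so that $d_\emptyset>0$. We prove by induction on $|T|$ that

$$d_{T\cup\{i\}}\ge\tfrac12a_i\,d_T>0\qquad(i\notin T).$$

The induction hypothesis gives $0<d_{T\setminus U}\le d_T\prod_{j\in U}(2/a_j)$ for $U\subseteq T$. By the Leibniz rule and (4.4),

$$d_{T\cup\{i\}}=\partial_T(h_i\pi_\emptyset)(q^0)=a_id_T+\sum_{U\subseteq T}\partial_U(h_i-a_i)(q^0)\,d_{T\setminus U}\ge\big(a_i-\|h_i-a_i\|_*\big)d_T\ge\tfrac12a_id_T.$$

Thus $k(q^0)=d_{[n]}>0$. ∎

Rescaling the constraints in (2.1) replaces $Q$ by $RQR$, with $R$ positive diagonal. The next result shows that no smallness is needed for two constraints, while in general a row sum bound is necessary.

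**Proposition 4.1.** *Consider the softplus profile.*

(a) *If $n=2$, there is a positive diagonal $R$ such that the kernel of $RQR$ is nonnegative.*

(b) *For any $n$, if $k\ge0$, then $\sum_j\max\{(I-Q)_{ij},0\}\le1$ for every $i$.*

**Proof.** (a) For $0\le c<1$, the ratio $\Gamma(1+\mathrm i\theta)/\Gamma(1+\mathrm ic\theta)$ is a characteristic function. For $c>0$ it is that of $-c\log X$, where $X$ is a standard positive $c$-stable variable [16]. For $c=0$ it is that of the logarithm of an exponential variable.

If $Q_{12}\le0$, scale $Q$ to have unit diagonal and off-diagonal entry $-c$. Then $\omega-\eta=c(\omega_2,\omega_1)$, and Theorem 3.2 reads

$$\hat k(\omega)=\prod_{j=1}^2\frac{\Gamma(1+\mathrm i\omega_j)}{\Gamma(1+\mathrm ic\omega_j)}\,\Gamma(1-\mathrm i\eta_j).$$

This is a product of characteristic functions. If $Q_{12}>0$, scale so that $Q^{-1}$ has unit diagonal and off-diagonal entry $-c$. Then $\omega-\eta=-c(\eta_2,\eta_1)$, and the same argument applies with $\omega$ and $-\eta$ exchanged.

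(b) By (3.1), $|k|\le C\prod_je^{-|t_j|}$. Also $e^{-b^Tq}=e^{-b^Tz+(Qb)^Ts}$. Hence the Laplace transform converges absolutely on the convex set $\mathcal D=\{b:b>-\mathbf 1,\ Qb<\mathbf 1\}$. With $P=I-Q$, analytic continuation of Theorem 3.2 gives

$$\int e^{-b^T\xi}k(\xi)\,d\xi=\prod_j\frac{\Gamma(1+b_j)\,\Gamma(1-(Qb)_j)}{\Gamma(1+(Pb)_j)},\qquad b\in\mathcal D.$$

If the asserted inequality fails in row $i$, some $b\in(-1,0)^n$ has $(Pb)_i<-1$. Shrink $b$ until $\min_j(Pb)_j=-1$. Then $Qb=b-Pb<\mathbf 1$, so $b\in\mathcal D$ and the integral vanishes. This is impossible for a probability density. ∎

For example, take unit diagonal, $Q_{1j}=Q_{j1}=-c/(n-1)$ for $j>1$, and all other entries zero. For any $c>1$ and large $n$, this matrix is positive definite and violates (b). Thus the best constant in Theorem 4.2 lies in $[1/20,1]$.

**Corollary 4.1.** *Consider problem (2.1), with $Q$ as in Theorem 4.2 or scaled as in Proposition 4.1(a). Let $y_r(x)$ solve (2.4), with multiplier $s$, and let $\xi$ have density $k$. Then, for all $x$ and $r>0$,*

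$$y_r(x)=\mathbb E\,y(x;\sqrt r\,\xi).$$

*Moreover, the active set of the perturbed problem is determinantal: it equals $S$ with probability*

$$\det L_S/\det(I+L),\qquad L=Q\operatorname{diag}\big(e^{s_i/\sqrt r}-1\big).$$

**Proof.** By scaling we may take $r=1$. By (3.1), $k$ has exponential tails, so $k*\sigma_0$ is well defined. By Theorem 3.1 it differs from $\sigma_1$ by a constant.

Let $q=T\mathbf 1$ with $T\to\infty$. Then $(k*\sigma_0)(q)\to0$ by dominated convergence. Also $\sigma_1(q)$ is bounded by Lemma 2.1(1), so every $z_i\to\infty$ and $\sigma_1(q)\to0$. The constant is therefore zero, which proves the first formula.

The active set equals $S$ with probability $k*1_{C_S}=\pi_S$. The second formula follows from $(1-w_i)/w_i=e^{s_i}-1$. ∎

## 5 Nonlinear lower level problems

We return to system (1.1) and ask whether $y_r$ can be obtained by averaging $y$ in the upper level variable. The matrices $Q$ and $B$ are those of (2.5), and $k$ is the logarithmic kernel of $Q$.

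### 5.1 The asymptotic kernel

**Assumption 5.1.** The matrix $B$ has full row rank.

This always holds if shifts of the constraints in $\mathcal J$ are included among the upper level variables.

Fix a small $\delta>0$, so that Lemma 2.2 applies on $\mathbb B_{2\delta}(\bar x)$. A *mollifier* is a family of signed measures $\mu_r$ on $\mathbb B_\delta(0)$ with bounded total variation, with total mass tending to one, and with variation outside each neighborhood of $0$ tending to zero. It *reproduces $y_r$ at $\bar x$* if the Lipschitz constant of $y_r-\mu_r*y$ on $\mathbb B_\varepsilon(\bar x)$ tends to zero as $(r,\varepsilon)\to0$. By the chain rule, the gradient of $F(x,y_r(x))$ then agrees asymptotically with that of $\mu_r*\phi$, for every $F$.

**Theorem 5.1.** *Let Assumptions 2.1 and 5.1 hold.*

(a) *Let $\chi\in L^1(\mathbb R^d)$ be any function whose image measure under $B$ is $k(\xi)\,d\xi$. Then the restrictions of $r^{-d/2}\chi(\zeta/\sqrt r)\,d\zeta$ to $\mathbb B_\delta(0)$ reproduce $y_r$ at $\bar x$.*

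(b) *A mollifier consisting of probability measures and reproducing $y_r$ at $\bar x$ exists if and only if $Q$ is diagonal.*

One such $\chi$ is a constant multiple of $k(B\zeta)$ times a probability density in the $\ker B$ component of $\zeta$.

**Proof.** (a) Put $V_S=Y_x-Y_sQ_S^{-1}B$ and $\tilde q=q_r(x)/\sqrt r$. By Lemmas 2.1 and 2.2, as $(x,r)\to(\bar x,0)$,

$$\nabla y_r(x)=\sum_S\pi_S(\tilde q)V_S+o(1).\tag{5.1}$$

By (2.6) and Assumption 5.1, $q_0$ and the projection onto $\ker B$ together form a bi-Lipschitz chart near $\bar x$. Hence, for almost every $x'$ near $\bar x$, the point $q_0(x')$ lies in the interior of some $C_S$. At such points $\nabla y(x')=V_S+o(1)$ as $x'\to\bar x$.

Fix $T>0$. By (2.6), uniformly for $\|\zeta\|\le T$,

$$q_0(x-\sqrt r\,\zeta)/\sqrt r=\tilde q-B\zeta+o(1).$$

The left side and $\tilde q-B\zeta$ lie in the same cone unless the latter is within $o(1)$ of one of finitely many hyperplanes. Since $B$ is surjective, the exceptional $\zeta\in\mathbb B_T(0)$ form a set of measure $o(1)$, uniformly in $\tilde q$. As $\nabla y$ is bounded and $\chi$ is integrable,

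$$\nabla(\mu_r*y)(x)=\sum_SV_S\int1_{C_S}(\tilde q-B\zeta)\chi(\zeta)\,d\zeta+o(1)+O\Big(\int_{\|\zeta\|>T}|\chi|\Big).$$

The integral multiplying $V_S$ equals $\pi_S(\tilde q)$ by Theorem 3.1. Compare with (5.1) and let $T\to\infty$.

(b) If $Q$ is diagonal, take $\chi\ge0$ in (a) and normalize.

Conversely, suppose that probability measures $\mu_r$ reproduce $y_r$. Choose $E$ with $BE=I$, fix $q\in\mathbb R^n$, and put $x_r=\bar x+\sqrt r\,Eq$. By (2.6) and (2.7),

$$\frac{y_r(x_r)-y_r(\bar x)}{\sqrt r}\to Y_xEq+Y_s\big[\sigma_1(q)-\sigma_1(0)\big].$$

Let $\nu_r$ be the law of $\xi=-q_0(\bar x-\zeta)/\sqrt r$ when $\zeta$ has law $\mu_r$. By (2.6), $q_0(x_r-\zeta)/\sqrt r$ differs from $q-\xi$ by an error that is bounded and tends to zero as $(r,\zeta)\to0$. The same is true of the remainder in (2.7) after division by $\sqrt r$. Since $\mu_r$ concentrates at $0$,

$$\frac{(\mu_r*y)(x_r)-(\mu_r*y)(\bar x)}{\sqrt r}=Y_xEq+Y_s\int\big[\sigma_0(q-\xi)-\sigma_0(-\xi)\big]\nu_r(d\xi)+o(1).$$

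The two left sides differ by $o(1)$, and $Y_s$ is injective. The integrals therefore converge to $\sigma_1(q)-\sigma_1(0)$ for every $q$. They are uniformly Lipschitz in $q$, so the convergence is locally uniform, and $\nu_r*\nabla\sigma_0\to\nabla\sigma_1$ in distributions. Theorem 3.3(b) gives $k\ge0$, and Theorem 4.1 shows that $Q$ is diagonal. ∎

### 5.2 Examples

**Example 5.1.** Let $y(x)$ be the Euclidean projection of $x\in\mathbb R^2$ onto a wedge $\{y:Ay\le0\}$, with $A$ invertible. At the apex, $Q=AA^T$ and $B=-A$. By Theorem 5.1, random perturbations of $x$ reproduce the logarithmic barrier exactly when the wedge has a right angle.

For every angle, however, the rows of $A$ can be scaled as in Proposition 4.1(a). We have $y(x;\xi)=y(x+A^{-1}\xi)-A^{-1}\xi$, and Theorem 3.2 shows that the softplus kernel has mean zero. Corollary 4.1 then shows that the dilogarithmic barrier solution equals $\mathbb E\,y(x+\sqrt r\,A^{-1}\xi)$ for all $x$ and $r>0$.

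**Example 5.2.** Assumption 5.1 cannot be dropped. Let $f=\frac12(y_1-x)^2+\frac12(y_2-2x)^2$ and $g=-y$, with $x\in\mathbb R$. Then $2y_1(x)-y_2(x)\equiv0$, and every convolution in $x$ preserves this identity. For the barrier solution $(p_r(x),p_r(2x))$, the same combination has derivative $2(p'(1)-p'(2))\ne0$ at $x=\sqrt r$. Formula (3.2), which averages over constraint shifts, remains valid.

## 6 Conclusions

Barrier smoothing is defined by a coupled nonlinear system, yet for quadratic lower levels it acts on the solution Jacobian as a linear convolution with an explicit kernel. For the logarithmic barrier this kernel takes negative values as soon as two constraints are coupled. The equivalence with randomized smoothing therefore holds only for decoupled constraints, even asymptotically. The dilogarithmic barrier restores the equivalence for any two constraints after scaling, and for any number of weakly coupled ones.

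We have not determined the best constant in Theorem 4.2. We also do not know whether every $Q\succ0$ of order at least three admits some separable barrier with a nonnegative kernel. Lower levels with linearly dependent active constraints are not covered.
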